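# A Sharp Arity Threshold for SQ Lower Bounds in the Random Sparse Planted Vector Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a $\rho$-sparse Rademacher vector is planted in a random $d$-dimensional subspace, and the rows of a Gaussian basis are given as samples. Statistical Query (SQ) algorithms need about $\rho^2d^2$ samples to detect the vector [DH23], whereas lattice basis reduction needs only $d+1$ [ZSWB22]. Lattice reduction handles its samples jointly, while a statistical query sees one at a time.

We ask how many samples a query must see at once before the lower bound gives way, and we show that there is a sharp threshold. Below it, batching saves at most a constant factor: one needs $\Omega(\rho^2d^2)$ samples or $e^{\Omega(\sqrt d)}$ queries. Above it, one query of constant tolerance suffices. The threshold is

- exactly $d$ when an entry of the vector has entropy above $1/2$ nat, that is, for fixed $\rho>\rho_c\approx0.139$;
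- $(\alpha^*(\rho)+o(1))\,d$, with an explicit $\alpha^*(\rho)<1$, for fixed $\rho<\rho_c$;
- $(4+o(1))\,\rho d\log(1/\rho)$ for $d^{-1/2}\ll\rho\ll1$.

In the first case the successful query is a polynomial-time lattice algorithm that uses only $d$ samples.

## 1 Introduction

In the Random Sparse Planted Vector problem, a lattice algorithm beats the standard predictions of hardness. Low degree polynomials [MW21] and SQ algorithms [DH23] both need roughly $\rho^2d^2$ samples, yet the LLL algorithm succeeds with $O(d)$ samples [ZSWB22, DK22].

Blum, Kalai and Wasserman [BKW03] introduced a hierarchy that connects these two facts. A *$b$-wise query* is a function of $b$ independent samples, and $b$ is its *arity*. Arity one is the usual SQ model. At arity $d+1$, a query can run the whole lattice algorithm.

**Question 1.1.** At which arity does the SQ lower bound for the planted vector problem fail, and does it weaken gradually before that?

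We find this arity throughout the range $\rho\gg d^{-1/2}$ studied in [DH23], both for fixed and for vanishing $\rho$. The lower bound does not weaken before it.

### 1.1 Models

A Bernoulli–Rademacher variable $\omega$ equals $\pm\rho^{-1/2}$ with probability $\rho/2$ each, and equals $0$ otherwise. Its entropy in nats is
$$H(\rho)=\rho\log\frac2\rho+(1-\rho)\log\frac1{1-\rho}.$$
This function is concave, with $H(0)=0$ and $H(1)>1/2$. So $H(\rho)>1/2$ exactly when $\rho>\rho_c$, where $\rho_c\approx0.139$ solves $H(\rho_c)=1/2$.

**Model 1.2.** For a unit vector $u\in\mathbb R^d$, a sample from $\mathcal P_u$ is $z\sim N(\omega u,\mathrm{Id}-uu^\top)$ with a fresh $\omega$. We stack samples as the rows of a matrix $Z$. The planted vector is $x=Zu$.

**Problem 1.3 (Hypothesis testing).** Distinguish $\mathcal Q=N(0,\mathrm{Id}_d)$ from $\mathcal P_u$, where $u$ is uniform on the sphere, with success probability at least $2/3$ under each hypothesis.

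### 1.2 Statistical Query framework

We use the $b$-wise version of the VSTAT oracle of [FGR+17].

**Definition 1.4.** Let $\phi:\mathbb R^{b\times d}\to[0,1]$ have mean $\mu$ on $b$ independent samples. The oracle $\mathrm{VSTAT}_b(m)$ returns an adversarially chosen number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$.

This is the accuracy provided by $m$ batches, so the oracle corresponds to $bm$ samples. Queries may be adaptive and computationally unbounded.

**Definition 1.5.** The barrier *holds up to arity $B=B(d)$* if there is a constant $\gamma>0$ with the following property for all large $d$. Whenever $b\le B$ and $bm\le\gamma\rho^2d^2$, solving Problem 1.3 takes at least $e^{\sqrt d}/6$ queries to $\mathrm{VSTAT}_b(m)$.

The barrier *breaks at arity $b$* if one query to $\mathrm{VSTAT}_b(O(1))$ solves Problem 1.3.

One ordinary query already succeeds with $O(\rho^2d^2)$ samples when $\rho$ is bounded away from $1/3$ (Appendix A.3). So wherever the barrier holds, batching is useless up to a constant factor.

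### 1.3 Our results

For dense vectors we determine the threshold exactly.

**Theorem 1.6 (Dense vectors).** Fix $\rho\in(\rho_c,1]$. The barrier holds up to arity $d-1$ and breaks at arity $d$. The successful query runs in polynomial time, and the algorithm behind it recovers $\pm x$ from $d$ samples with probability $1-o(1)$.

For general $\rho$, let $g\sim N(0,1)$ be independent of $\omega$ and define
$$K(q)=\mathrm{KL}\big(\sqrt q\,\omega+\sqrt{1-q}\,g\ \big\|\ N(0,1)\big),\qquad \alpha^*(\rho)=\inf_{0<q<1}\frac{-q-\log(1-q)}{2K(q)}.$$

**Theorem 1.7 (Constant sparsity).** Fix $\rho\in(0,1]$. The barrier holds up to arity $\lfloor\alpha d\rfloor$ for every $\alpha<\alpha^*(\rho)$, and breaks at arity $\lfloor\alpha d\rfloor$ for every $\alpha>\alpha^*(\rho)$. Moreover $0<\alpha^*(\rho)\le1$, and $\alpha^*(\rho)<1$ if $\rho<\rho_c$.

**Theorem 1.8 (Vanishing sparsity).** Let $\rho\to0$ and $\rho\sqrt d\to\infty$, and fix $\varepsilon\in(0,1)$. The barrier holds up to arity $\lfloor(4-\varepsilon)\rho d\log(1/\rho)\rfloor$ and breaks at arity $\lceil(4+\varepsilon)\rho d\log(1/\rho)\rceil$.

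The successful queries in the last two theorems are not claimed to be efficient. All three lower bounds also hold in the noisy model of [DH23] (Appendix A.3).

**Implication.** For a planted Rademacher vector, a query with unlimited computation on $d-1$ samples is no better than a query on one sample. With one more sample, the cost drops from $\Theta(d^2)$ to $\Theta(d)$. Our proof also shows that $d-1$ planted samples are within total variation distance $O(d^{-1/2})$ of Gaussian samples. So for $\rho>\rho_c$, the statistical and polynomial-time sample complexities of testing both equal $d$.

### 1.4 Background and prior work

#### 1.4.1 SQ lower bounds

For $b=1$, Ding and Hua [DH23] give a lower bound of $\exp\big((\rho^2d^2/(m\,\mathrm{polylog}\,d))^{0.1}\big)$ queries. Diakonikolas, Kane, Ren and Sun [DKRS23] prove unary lower bounds for general moment-matching components, including discrete ones. The pairwise correlation method of [DH23] cannot give Theorem 1.6, because the average pairwise correlation is infinite at arity $d-1$.

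#### 1.4.2 Queries of higher arity

The general simulations of $b$-wise queries by unary queries [BKW03, FG17] lose a factor exponential in $b$. They also need bounded densities with respect to a common measure, and the laws $\mathcal P_u$ have none. Feldman and Ghazi [FG17] separate consecutive arities using hyperplanes over finite fields. We know of no earlier determination of the critical arity for planted vectors or non-Gaussian component analysis.

#### 1.4.3 Lattice algorithms

The algorithm of [ZSWB22] uses $d+1$ samples and accepts an arbitrary basis. Ours saves one sample by using the normalization of Model 1.2. We follow their method of combining integer relation detection with polynomial anticoncentration. They also prove information-theoretic lower bounds for recovery from fewer than $d$ samples, and formula (2.1) below essentially appears in that analysis.

#### 1.4.4 Statistical thresholds

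Second moment bounds for a smoothed model appear in [SBGG24]. We obtain the expression $\alpha^*$ from the replica formula of Barbier et al. [BKM+19], through a known link between hidden directions and generalized linear models (see [DuH24]). What Theorem 1.7 adds is the statement about queries.

Deducing overlap bounds from a replica formula is in the spirit of [EKJ20]. For Theorem 1.8 we adapt the noise conditioning used for sparse spiked models in [PWB20, NZ20].

## 2 Preliminaries

### 2.1 Notations

A subset $S$ of the sphere is *large* if its normalized measure is at least $e^{-\sqrt d}$. Implicit constants may depend on fixed parameters, but never on $S$.

Let $\mathcal P_S^B$ be the law of $B$ planted samples when $u$ is uniform on $S$. We omit $S$ when it is the whole sphere. Let $\mathcal Q^B$ be the null law, and let $p(x)$ be the probability of the planted vector $x\in\mathbb R^B$. We write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance.

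### 2.2 Likelihood ratios

Let $B\le d-1$ and $G=ZZ^\top$. Given $(u,x)$, we have $G=xx^\top+VV^\top$, where $V$ is a standard Gaussian $B\times(d-1)$ matrix. In particular, the law of $G$ does not depend on $u$.

For fixed $x$ and uniform $u$, the planted and null laws are both invariant under right rotations. Their likelihood ratio is therefore a ratio of Wishart densities:
$$L_x(Z)=\frac{2^{B/2}\,\Gamma(d/2)}{\Gamma((d-B)/2)}\cdot\frac{e^{\|x\|^2/2}}{\sqrt{\det G}}\,\big(1-x^\top G^{-1}x\big)^{(d-B-2)/2}\,\mathbf 1\{x^\top G^{-1}x<1\}.\tag{2.1}$$
When $u$ is uniform on a large set $S$, the likelihood ratio $L_{S,x}$ exists and is at most $e^{\sqrt d}L_x$.

### 2.3 Inner products between likelihood ratios

For $x,y\in\mathbb R^B$, put $w=\langle x,y\rangle$ and $N=(\|x\|^2+\|y\|^2)/2$. The density of two $c$-correlated standard Gaussian vectors, relative to two independent ones, is
$$M_c(x,y)=(1-c^2)^{-B/2}\exp\Big(\frac{cw-c^2N}{1-c^2}\Big)\le(1-c^2)^{-B/2}e^{cw}.\tag{2.2}$$
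The inequality holds because $|w|\le N$.

From now on, $u,v$ are independent and uniform on a large set $S$. We write
$$c=\langle u,v\rangle,\qquad Y=\sqrt d\,|c|.$$
The proofs of the next three lemmas are deferred to Appendix C.

**Lemma 2.1.** Let $\psi\ge0$ be bounded and continuous. If $y\ne\pm x$ or $B\le d-2$, then
$$\mathbb E_{\mathcal Q}[L_{S,x}L_{S,y}\psi]\le\mathbb E_{u,v}\Big[M_c(x,y)\,\mathbb E_{\mathcal Q}[\psi\mid Zu=x,\ Zv=y]\Big].$$

**Lemma 2.2.** We have $\mathbb P(Y\ge t)\le6e^{2t-t^2/2}$ for $t\ge0$. The density of $c$ is at most $e^{\sqrt d}\sqrt d\,(1-c^2)^{(d-3)/2}$, and the factor $e^{\sqrt d}$ can be dropped when $S$ is the sphere.

The following function is the noiseless single-sample correlation computed in [DH23].

**Lemma 2.3.** Let $F(c)=\mathbb E\,M_c(\omega,\omega')$ for independent $\omega,\omega'$. If $|c|\le1/2$, then $0\le F(c)-1\le14\rho^{-2}c^4e^{|c|/\rho}$.

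## 3 Overview of techniques

### 3.1 From queries to one large batch

Suppose a $b$-wise query has a bias visible to $\mathrm{VSTAT}_b(m)$ on a large set $S$ of directions. Repeating it $B/b$ times shows that $h^2(\mathcal P_S^B,\mathcal Q^B)$ is at least of order $\min\{1,B/(bm)\}$. So all arities $b\le B$ are covered by one estimate:
$$h^2(\mathcal P_S^B,\mathcal Q^B)=O\Big(\frac B{\rho^2d^2}\Big)\quad\text{for every large }S.\tag{3.1}$$
This is more than indistinguishability. It requires the exact rate, and it must survive an arbitrary hint of $\sqrt d$ nats about $u$.

### 3.2 Truncated second moment

We expand the second moment over pairs $(x,y)$ of planted vectors. Weakly correlated pairs give the main term of (3.1). Lemma 2.2 ensures that restricting to $S$ changes this term only by a constant factor. Strongly correlated pairs are controlled by a truncation, which is different in each theorem.

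### 3.3 Why half a nat

At $B=d-1$, the likelihood ratio of the true vector is $e^{\|x\|^2/2+o(d)}\approx e^{d/2}$, and its prior probability is about $e^{-H(\rho)d}$. So it stays hidden when $H(\rho)>1/2$. An entropy inequality shows that partially correlated vectors impose no further condition.

At $B=d$, the true vector satisfies $x^\top G^{-1}x=1$ exactly. This is an integer relation that LLL can find.

## 4 SQ lower bound via a truncated second moment

The first lemma is proved in Appendix A.1.

**Lemma 4.1.** Suppose $h^2(\mathcal P_S^B,\mathcal Q^B)\le B/n_0\le1/2$ for every large $S$. If $b\le B$ and $bm<n_0/80$, then Problem 1.3 requires at least $e^{\sqrt d}/6$ queries to $\mathrm{VSTAT}_b(m)$.

Write $\ell=\log(1/\rho)$. We work in two regimes, each with two cutoffs $c_0$ and $r_0$.

- *Fixed regime:* $\rho$ is fixed and $\Omega(d)\le B\le d-1$. Put $c_0=\rho/10$ and $r_0=\rho/20$.
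- *Vanishing regime:* $\rho$ is as in Theorem 1.8 and $B=\lfloor(4-\varepsilon)\rho\ell d\rfloor$. Put $c_0=\rho\ell/2$ and $r_0=1/100$.

A quantity is *negligible* if it is at most $e^{-\Omega(\rho B)}$. In both regimes $\log(\rho^2d^2/B)=o(\rho B)$, so negligible quantities are $o(B/(\rho^2d^2))$.

Fix a constant $\eta\in(0,1/10]$. A vector $x$ in the support of $p$ is *typical* if $\big|\|x\|^2-B\big|\le\eta B$. By a Chernoff bound, atypical vectors have negligible probability. A pair of typical vectors is *aligned* if
$$r(x,y):=\frac{|\langle x,y\rangle|}{\|x\|\|y\|}>r_0.$$

**Lemma 4.2.** In either regime, suppose there are events $E_x$, depending only on $G$, such that the following two quantities are negligible, uniformly over large $S$:
$$\mathcal P^B(x\text{ is typical and }Z\notin E_x),\tag{4.1}$$
$$\sum_{(x,y)\text{ aligned}}p(x)p(y)\,\mathbb E_{\mathcal Q}\big[L_{S,x}L_{S,y}\mathbf 1_{E_x\cap E_y}\big].\tag{4.2}$$
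Then (3.1) holds, and the barrier holds up to arity $B$.

*Proof.* Let $\tilde L=\sum_{x\text{ typical}}p(x)L_{S,x}\mathbf 1_{E_x}$, which is at most the likelihood ratio of $\mathcal P_S^B$. The law of $(x,G)$ does not depend on $u$, so $\mathbb E_{\mathcal Q}\tilde L=1-\delta$ with $\delta$ negligible. From $\sqrt t\ge(3t-t^2)/2$ we get
$$h^2(\mathcal P_S^B,\mathcal Q^B)\le\tfrac32\delta+\tfrac12\big(\mathbb E_{\mathcal Q}\tilde L^2-1\big).$$
Let $J(c)$ be the sum of $p(x)p(y)M_c(x,y)$ over typical pairs that are not aligned. By Lemma 2.1 and (4.2), it suffices to prove $\mathbb E J(c)\le1+O(B/(\rho^2d^2))$. We split according to $|c|$.

*The range $|c|\le c_0$.* Put $s=B(F(c)-1)$. By Lemma 2.3, $s\le Y^2/4$. Indeed, $s/Y^2$ is at most $0.14e^{0.1}$ in the fixed regime, and at most $14\sqrt\rho\,\ell^3=o(1)$ in the vanishing regime. Since $J\le F^B$ and $|c|/\rho\le Y$,
$$J(c)\le1+se^s\le1+\frac{14B}{\rho^2d^2}\,Y^4e^{Y+Y^2/4}.$$
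Lemma 2.2 gives $\mathbb E[Y^4e^{Y+Y^2/4}]=O(1)$.

*The range $|c|>c_0$ in the fixed regime.* Here $|w|\le r_0N\le|c|N/2$ and $N\ge B/2$. So the exponent in (2.2) is at most $-\frac B4\frac{c^2}{1-c^2}\le\frac B4\log(1-c^2)$, and $J(c)\le(1-c^2)^{-B/4}$. By the density bound of Lemma 2.2, this range contributes at most
$$2e^{\sqrt d}\sqrt d\,(1-c_0^2)^{d/4-3/2}=e^{-\Omega(d)}.$$

*The range $|c|>c_0$ in the vanishing regime.* Here $|w|\le1.1r_0B\le c_0d/10$. For $|c|\le1/2$, (2.2) gives $J(c)\le e^{Bc^2+dc^2/10}\le e^{Y^2/4}$. By the tail bound of Lemma 2.2, this contributes $e^{-\Omega(c_0^2d)}$, which is negligible.

For $|c|>1/2$ and any typical pair, aligned or not, the density bound gives
$$\mathbb E\big[M_c(x,y);\,|c|>\tfrac12\big]\le2e^{\sqrt d}\sqrt d\,(3/4)^{(d-B-3)/2}e^{2B}=e^{-\Omega(d)}.\tag{4.3}$$
This proves (3.1), and Lemma 4.1 gives the barrier. ∎

For $\rho=1/3$, the fourth moment of $\omega$ is Gaussian, so $F(c)-1=O(c^6)$. The same proof then gives $h^2=O(B/d^3)$, and the sample bound improves to $\Omega(d^3)$.

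## 5 Dense vectors

### 5.1 Lower bound at arity $d-1$

Define $\beta(r)=(1-\sqrt{1-r^2})/2$ for $r\in[0,1]$. Since $r^2=4\beta(1-\beta)$, the quadratic $(1-\beta)c^2-rc+\beta$ is nonnegative. Equivalently,
$$\frac{cr-c^2}{1-c^2}\le\beta(r)\qquad(|c|<1).\tag{5.1}$$
The key inequality is the following, proved in Appendix C.4.

**Lemma 5.1.** Let $\rho>\rho_c$. Every coupling $(\omega,\omega')$ of two Bernoulli–Rademacher variables with $r=\mathbb E\,\omega\omega'>0$ has mutual information $I(\omega;\omega')>\beta(r)$.

*Proof of the lower bound in Theorem 1.6.* Take $B=d-1$ and $E_x=\{L_x\le e^{(1/2+\eta)d}\}$. We verify the two conditions of Lemma 4.2.

*Condition (4.1).* Given $x$, the matrix $V$ is square and $(\det V)^2=\det G\cdot(1-x^\top G^{-1}x)$. Also, $|\det V|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_B$. Its mean is therefore $2^{B/2}\Gamma(d/2)/\Gamma(1/2)$, and (2.1) becomes
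$$L_x=e^{\|x\|^2/2}\,\frac{\mathbb E|\det V|}{|\det V|}.$$
We have $\mathbb E\chi_i\le\sqrt i$ and $\mathbb E\chi_i^{-1/2}<\infty$ for all $i$, and $\mathbb E\chi_i^{-1/2}\le(i-2)^{-1/4}$ for $i\ge3$. Hence
$$\mathbb E\sqrt{\frac{\mathbb E|\det V|}{|\det V|}}\le O(1)\prod_{i=3}^B\Big(\frac i{i-2}\Big)^{1/4}=O(\sqrt d).$$
For typical $x$, Markov's inequality shows that $E_x$ fails with probability $O(\sqrt d\,e^{-\eta d/4})$.

*Condition (4.2).* For a pair $(x,y)$, let $\pi$ be the empirical law of $(x_i,y_i)$. Let $\mathcal D(\pi)$ be its KL divergence from the law of two independent copies of $\omega$. There are at most $(B+1)^9$ empirical laws, and each has probability at most $e^{-B\mathcal D(\pi)}$.

Consider any law $\pi$ on the same support whose marginals have second moment $1$ and whose absolute correlation is $r\ge r_0$. Symmetrizing under a simultaneous sign change preserves $r$, does not increase $\mathcal D$, and makes both marginals Bernoulli–Rademacher. So $\mathcal D(\pi)>\beta(r)$ by Lemma 5.1. By compactness there is $\kappa>0$ such that, for all small enough $\eta$, every aligned pair satisfies
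$$\mathcal D(\pi)\ge\beta(r(x,y))+2\kappa.\tag{5.2}$$

We claim that, for small $\eta$ and large $d$, every typical pair satisfies
$$\mathbb E_{\mathcal Q}[L_xL_y\mathbf 1_{E_x}]\le e^{B(\beta(r(x,y))+\kappa)}.\tag{5.3}$$
If $y=\pm x$, the left side is at most $e^{(1/2+\eta)d}$, and $\beta(1)=1/2$.

Otherwise $N-|w|=\min_\pm\|x\pm y\|^2/2\ge1/2$. Put $N'=N-1/2$. Lemmas 2.1 and 2.2 for the whole sphere, together with (5.1), give
$$\mathbb E_{\mathcal Q}[L_xL_y]\le\sqrt d\,e^{N'\beta(|w|/N')}\int_{-1}^1\frac{e^{-c^2/(2-2c^2)}}{1-c^2}\,dc\le4\sqrt d\,e^{N'\beta(|w|/N')}.$$
Now (5.3) follows from the uniform continuity of $\beta$.

By (5.2) and (5.3), the sum (4.2) is at most $e^{2\sqrt d}(B+1)^9e^{-\kappa B}$. ∎

### 5.2 Lattice reduction with $d$ samples

**Lemma 5.2.** Fix $\rho\in(0,1]$. There is a polynomial-time algorithm, reading polynomially many bits of $\rho$ and of $d$ samples, with the following guarantee. With probability $1-o(1)$, it outputs $\pm x$ under $\mathcal P_u$ and rejects under $\mathcal Q$.

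The indicator that this algorithm does not reject is the query needed for Theorem 1.6.

*Proof.* Let $s=\sqrt\rho\,x\in\{0,\pm1\}^d$. We may assume $s\ne0$, so $Z$ is almost surely invertible. From $Zu=x$ we get $s^\top G^{-1}s=\rho$.

*The algorithm.* Let $k=\binom{d+1}2+1$. Identify $t\in\mathbb Z^k$ with a pair $(T,t_0)$, where $T$ is a symmetric integer matrix and $t_0\in\mathbb Z$. Define $\mu\in\mathbb R^k$ by
$$\langle t,\mu\rangle=\langle T,G^{-1}\rangle-t_0\rho.$$
Compute $\tilde\mu\in\mathbb Z^k$ with $\|\tilde\mu-2^{d^6}\mu\|_\infty\le1$, and run LLL on the lattice $\{(t,\langle t,\tilde\mu\rangle):t\in\mathbb Z^k\}$. LLL returns a nonzero vector at most $2^{k/2}$ times as long as the shortest one [LLL82]. Reject if this vector is longer than $R=2^{k/2+1}k$. Otherwise write $T/t_0=\hat s\hat s^\top$ and output $\hat s/\sqrt\rho$, rejecting if this is impossible.

Under $\mathcal P_u$, the choice $t^*=(ss^\top,1)$ gives a lattice vector of length at most $2k$. Call a nonzero $t$ *spurious* if we are under $\mathcal Q$, or if $t$ is not a multiple of $t^*$. It remains to show that no spurious $t$ gives a lattice vector of length at most $R$.

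*Short vectors give small polynomials.* With high probability $\operatorname{tr}G\le2d^2$, so $\det G\le(2d)^d$. On this event, a lattice vector of length at most $R$ has
$$|f_t|\le2^{-d^6/2},\qquad\text{where }f_t=\langle T,\operatorname{adj}G\rangle-t_0\rho\det G.$$
This $f_t$ is a polynomial of degree at most $2d$ in standard Gaussians. The variables are the entries of $Z$ under $\mathcal Q$, and the entries of $V$ under $\mathcal P_u$ given $x$.

*For spurious $t$, the polynomial is nonzero.* Under $\mathcal Q$, this holds because $G^{-1}$ ranges over all positive definite matrices. The coefficients of $f_t$ lie in $\mathbb Z$ in degree $2d-2$ and in $\rho\mathbb Z$ in degree $2d$.

Under $\mathcal P_u$ we have $f_t=\langle T-t_0ss^\top,\operatorname{adj}G\rangle$, with $T-t_0ss^\top\ne0$. Every positive definite $A$ with $x^\top Ax=1$ occurs as $G^{-1}$, because $A^{-1}-xx^\top$ is positive semidefinite of rank $d-1$. Such matrices span all symmetric matrices, so $f_t\not\equiv0$. The adjugate of $VV^\top+\rho^{-1}ss^\top$ is affine in $\rho^{-1}$. So the coefficients of $f_t$ lie in $\mathbb Z$ in degree $2d-2$ and in $\rho^{-1}\mathbb Z$ in degree $2d-4$.

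*Anticoncentration.* In both cases some monomial of top degree has coefficient at least $\rho$ in absolute value. This is also the coefficient of the corresponding monic Hermite polynomial, so $\|f_t\|_2\ge\rho$. Fact B.2 gives
$$\mathbb P(|f_t|\le2^{-d^6/2})\le O(d)\,2^{-d^5/4}.$$
A union bound over the $(2R+1)^k=2^{O(d^4)}$ choices of $t$ excludes all spurious vectors.

The same anticoncentration bound gives $\det G\ge2^{-d^2}$ with high probability. So polynomially many input bits suffice to compute $\tilde\mu$. ∎

## 6 Constant sparsity

### 6.1 Smoothed measure

For $\theta\in(0,1)$, let $\mathcal P^{B,\theta}$ be the law of $\theta Z+\sqrt{1-\theta^2}\,W$, where $Z\sim\mathcal P^B$ and $W\sim\mathcal Q^B$ are independent. The next lemma is derived from [BKM+19] in Appendix A.2.

**Lemma 6.1.** For $\alpha>0$ and $B=\lfloor\alpha d\rfloor$,
$$\lim_{d\to\infty}\frac1d\mathrm{KL}(\mathcal P^{B,\theta}\|\mathcal Q^B)=\sup_{0\le q<1}\Big\{\alpha K(\theta^2q)+\frac{q+\log(1-q)}2\Big\}.$$

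Concentration of measure turns this limit into an exponential tail bound for the noiseless model. The proof is deferred to Appendix C.5.

**Lemma 6.2.** Let $0<\alpha<\alpha^*(\rho)$, $B=\lfloor\alpha d\rfloor$ and $L=\sum_xp(x)L_x$. For every fixed $a>0$, we have $\mathcal P^B(L\ge e^{ad})\le e^{-\Omega(d)}$.

### 6.2 Proof of Theorem 1.7

*Properties of $\alpha^*$.* We have
$$2K(q)=-\log(1-q)-2I\big(\omega;\sqrt q\,\omega+\sqrt{1-q}\,g\big),$$
and the mutual information lies in $[0,H(\rho)]$. Taking $q$ close to $1$ shows that $\alpha^*\le1$, with strict inequality if $H(\rho)<1/2$. The same identity bounds the ratio defining $\alpha^*$ away from zero when $q$ is bounded away from zero. Near zero, comparison with the $\chi^2$ divergence gives $K(q)\le F(q)-1=O(q^4)$. Hence $\alpha^*>0$.

*Upper bound.* Let $\alpha>\alpha^*$. Since $K$ is continuous, the limit in Lemma 6.1 exceeds $2a$ for some $a>0$ and $\theta<1$. The smoothed likelihood ratio $L^\theta$ is at most $e^{Cd}$ for a constant $C$. So the event $\{L^\theta\ge e^{ad}\}$ has probability at least $a/C$ under $\mathcal P^{B,\theta}$, and at most $e^{-ad}$ under $\mathcal Q^B$. The query
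$$\phi(Z)=\mathbb P_W\big(L^\theta(\theta Z+\sqrt{1-\theta^2}\,W)\ge e^{ad}\big)$$
is rotation invariant, so it has a constant gap for every $u$.

*Lower bound.* Let $\alpha<\alpha'<\alpha^*$, $B=\lfloor\alpha d\rfloor$ and $B'=\lfloor\alpha'd\rfloor$. Given $Z\sim\mathcal P^B$, draw $y$ from the posterior $p(y)L_y(Z)/L(Z)$. We first show that
$$\mathbb P\big((x,y)\text{ is aligned}\big)\le e^{-4ad}\quad\text{for some }a>0.\tag{6.1}$$

Let $\hat u=Z^\top y/\|Z^\top y\|$. Except with probability $e^{-\Omega(d)}$, we have $\|Z\|_{\rm op}=O(\sqrt d)$. In that case an aligned pair satisfies
$$|\langle u,\hat u\rangle|\ge r_0\|x\|/\|Z\|_{\rm op}\ge c_1$$
for a constant $c_1>0$. No variable $t\omega+\sqrt{1-t^2}\,g$ with $t\in[c_1,1]$ is standard Gaussian, since the characteristic function of $\omega$ is periodic. By compactness, their Kolmogorov distances from $N(0,1)$ are at least some $\tau>0$.

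Consider the following randomized test on $B'$ samples. Compute $\hat u$ from the first $B$ samples, rejecting if it is undefined. Project the remaining samples on $\hat u$, and accept if their empirical law has Kolmogorov distance at least $\tau/2$ from $N(0,1)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the null acceptance probability is at most $e^{-2a'd}$ for some $a'>0$. By the same inequality, the planted acceptance probability is at least $\mathbb P(\text{aligned})-e^{-\Omega(d)}$. On the other hand, Lemma 6.2 for $B'$ samples bounds the planted acceptance probability by
$$e^{a'd}\cdot e^{-2a'd}+\mathcal P^{B'}(L\ge e^{a'd})=e^{-\Omega(d)}.$$
This proves (6.1).

Now define
$$E_x=\Big\{\sum_{y:\,(x,y)\text{ aligned}}p(y)L_y(Z)\le e^{-ad}\Big\}.$$
The sum equals $L(Z)\cdot\mathbb P(\text{aligned}\mid x,Z)$. Except with probability $e^{-\Omega(d)}$, the first factor is at most $e^{ad}$ by Lemma 6.2, and the second is at most $e^{-2ad}$ by (6.1) and Markov's inequality. So (4.1) is negligible. Since $\mathbb E_{\mathcal Q}L_x=1$, the sum (4.2) is at most $e^{2\sqrt d-ad}$. Lemma 4.2 finishes the proof. ∎

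## 7 Vanishing sparsity

Both directions use the statistic $R_x=\|Z^\top x\|^2/\|x\|^2$. Its law is $\chi^2_d$ under the null, and $\|x\|^2+\chi^2_{d-1}$ when $x$ is the planted vector.

### 7.1 Truncated inner products

In the vanishing regime, put $\alpha=B/d$, $D=B^2/d$ and $\eta=\varepsilon/10^4$. Then $\alpha\to0$, $D\to\infty$ and $\rho B=o(D)$. Define
$$E_x=\{R_x\le d+(1+2\eta)B\}.$$

**Lemma 7.1.** For large $d$, every large $S$, and all typical $x,y$ with $r=r(x,y)$,
$$\mathbb E_{\mathcal Q}[L_{S,x}L_{S,y}\mathbf 1_{E_x\cap E_y}]\le e^{D(r/4+4\eta)}.$$

*Proof.* Let $\lambda=\alpha r^2/(2+2r^2)\le\alpha/4$. We apply Lemma 2.1 with
$$\psi=\exp\big(\lambda(2d+2(1+2\eta)B-R_x-R_y)\big)\ge\mathbf 1_{E_x\cap E_y}.$$
Condition on $Zu=x$ and $Zv=y$. The vector $Z^\top x/\|x\|$ has inner product $\|x\|$ with $u$ and $\pm r\|y\|$ with $v$. So its projection on $\operatorname{span}(u,v)$ has squared norm at least
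$$\frac{(1-\eta)B(1+r^2)}{1+|c|}\ge B(1+r^2-2\eta-2|c|).$$
The same bound holds for $y$. The two remaining components are standard Gaussian vectors $g,g'\in\mathbb R^{d-2}$ with correlation $\pm r$, and
$$\mathbb E e^{-\lambda(\|g\|^2+\|g'\|^2)}=\prod_\pm\big(1+2\lambda(1\pm r)\big)^{-(d-2)/2}\le e^{-2\lambda(d-2)+2\lambda^2(1+r^2)d}.$$
Substituting the value of $\lambda$, we obtain
$$\mathbb E_{\mathcal Q}[\psi\mid Zu=x,Zv=y]\le\exp\Big(-\frac{Dr^4}{2(1+r^2)}+2\eta D+|c|D+1\Big).$$

By (4.3), the range $|c|>1/2$ contributes $e^{-\Omega(d)}$. For $|c|\le1/2$, (2.2) gives
$$M_c(x,y)\,e^{|c|D}\le e^{\alpha Y^2+aY},\qquad a=((1+\eta)r+\alpha)\sqrt D.$$
Summing the tail bound of Lemma 2.2 over unit intervals,
$$\mathbb E e^{\alpha Y^2+aY}\le\sum_{j\ge0}6e^{2j-j^2/2+\alpha(j+1)^2+a(j+1)}\le e^{a^2/2+o(D)}.$$
The total is therefore at most $\exp\big(D\big(\frac{r^2}{2(1+r^2)}+4\eta\big)\big)$. Finally, $\frac{r^2}{2(1+r^2)}\le\frac r4$. ∎

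### 7.2 Proof of Theorem 1.8

*Lower bound.* For typical $x$, failure of $E_x$ requires $\chi^2_{d-1}>d+\eta B$. This has probability $e^{-\Omega(D)}$, so (4.1) is negligible.

If typical $x,y$ have $r(x,y)\ge t\ge r_0$, their supports share at least $(t-\eta)\rho B$ coordinates. The support of $x$ has at most $2\rho B$ elements, and $\rho\ell B\ge D(\frac14+\frac\varepsilon{16})$. So for independent $x,y$, this event has probability at most
$$2^{2\rho B}\rho^{(t-\eta)\rho B}\le\exp\Big(-(t-\eta)D\big(\tfrac14+\tfrac\varepsilon{16}\big)+o(D)\Big).$$
Cover $[r_0,1]$ by intervals $[t,t+\eta]$ with $t\ge r_0$. By Lemma 7.1, each contributes at most $\exp(D(5\eta-\varepsilon/1600+o(1)))=e^{-\Omega(D)}$ to (4.2). So Lemma 4.2 applies.

*Upper bound.* Let $b=\lceil(4+\varepsilon)\rho\ell d\rceil$, and define typical vectors with $b$ in place of $B$. The query asks whether some typical $y$ has $R_y\ge d+(1-2\eta)b$. The planted vector qualifies with probability $1-o(1)$, because $\rho b\to\infty$ and $b\gg\sqrt d$.

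There are at most $\exp((1+\eta+o(1))\rho\ell b)$ typical vectors. Under the null, each qualifies with probability at most
$$\exp\Big(-(1-o(1))(1-2\eta)^2\frac{b^2}{4d}\Big).$$
Since $b^2/(4d)\ge(1+\varepsilon/4)\rho\ell b$, the union bound is $o(1)$. ∎

## 8 Conclusion and discussions

The SQ lower bound for planted vectors survives until a single batch is statistically sufficient to detect the vector. For $\rho>\rho_c$, this happens at exactly the batch size where lattice reduction begins to work. We leave two questions open.

- For $\rho<\rho_c$, can an efficient query break the barrier at some arity below $d$?
- What is the exact threshold at $\rho=\rho_c$? Theorem 1.7 determines it only up to $o(d)$.

## References

- [BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
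- [BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [DH23] J. Ding, Y. Hua. SQ lower bounds for random sparse planted vector problem. arXiv:2301.11124.
- [DK22] I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. *COLT*, 2022.
- [DKRS23] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*, 2023.
- [DuH24] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
- [EKJ20] A. El Alaoui, F. Krzakala, M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 2020.
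- [FG17] V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.
- [FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
- [LLL82] A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
- [MW21] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- [NZ20] J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [PWB20] A. Perry, A. Wein, A. Bandeira. Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- [SBGG24] E. Székely, L. Bardone, F. Gerace, S. Goldt. Learning from higher-order statistics, efficiently: hypothesis tests, random features, and neural networks. arXiv:2312.14922.
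- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- [ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## A Reductions

### A.1 From Hellinger distance to queries: proof of Lemma 4.1

The argument adapts the classical Le Cam–Birgé construction of tests. Fix a query $\phi$, with mean $\mu$ under the null and mean $\mu_u$ under $\mathcal P_u$. Let $S$ be the set of $u$ for which $\mu_u>\mu$ and $\mu$ is not a valid answer. Suppose $S$ is large.

Put $\nu=\inf_{u\in S}\mu_u$ and $\tau=\nu-\mu$. Then $\tau\ge\max\{1/m,\sqrt{\nu(1-\nu)/m}\}$. If $\nu\le1/2$, this gives $\nu\le2m\tau^2$ and $\tau\le m\tau^2$, so
$$2h^2(\mathrm{Ber}(\mu),\mathrm{Ber}(\nu))\ge(\sqrt\mu-\sqrt\nu)^2\ge\frac{\tau^2}{4\nu+2\tau}\ge\frac1{10m}.$$
If $\nu>1/2$, the same bound follows using $1-\mu$ and $1-\nu$.

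Take $j=\lfloor B/b\rfloor\ge B/(2b)$ disjoint batches from $B$ samples. For each batch, draw a bit whose mean is the value of $\phi$, and let $X$ be the sum of the bits. By data processing and Cauchy–Schwarz, for every $\lambda\ge1$,
$$\big(1-h^2(\mathcal P_S^B,\mathcal Q^B)\big)^2\le\mathbb E_{\mathcal Q}\lambda^X\cdot\mathbb E_{\mathcal P_S}\lambda^{-X}\le\big[(1-\mu+\mu\lambda)(1-\nu+\nu/\lambda)\big]^j.$$
The infimum of the bracket over $\lambda\ge1$ is $\big(\sqrt{\mu\nu}+\sqrt{(1-\mu)(1-\nu)}\big)^2$. Hence
$$h^2(\mathcal P_S^B,\mathcal Q^B)\ge1-e^{-B/(40bm)}>1-e^{-2B/n_0}\ge B/n_0,$$
a contradiction. Applying this also to $1-\phi$, the null mean is a valid answer for all $u$ outside a set of measure $2e^{-\sqrt d}$.

Let the oracle return the null mean whenever it is valid. An algorithm making $k$ queries then sees its null transcript with probability at least $1-2ke^{-\sqrt d}$. Success requires $2ke^{-\sqrt d}\ge1/3$. ∎

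### A.2 From a generalized linear model: proof of Lemma 6.1

Let $f$ be the density of $\theta\omega+\sqrt{1-\theta^2}\,g$ relative to $N(0,1)$. It is bounded and Lipschitz. For a small constant $\delta>0$, apply Fact B.4 with $\chi=\delta f$ and $k=\lfloor\alpha d/\delta\rfloor$.

Replacing the Gaussian vector $u$ by $u/\|u\|$ changes each label with probability $O(d^{-1/2})$ under the natural coupling. So it changes $\mathsf H(y\mid z)$ by $o(d)$. After this replacement, the labels are i.i.d. $\mathrm{Ber}(\delta)$ and independent of $u$. Thus
$$\frac1dI(y;z)\to\sup_{0\le q<1}\Big\{\frac\alpha\delta I(y_0;g)+\frac{q+\log(1-q)}2\Big\}.$$

Given $y_0=1$, the law of $g$ has divergence $K(\theta^2q)$ from $N(0,1)$. Conditioning on label $0$ tilts the Gaussian by $(1-\delta f)/(1-\delta)$, which has divergence $O(\delta^2)$. So $I(y_0;g)=\delta K(\theta^2q)+O(\delta^2)$, uniformly in $q$.

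Let $\Delta(j)=\mathrm{KL}(\mathcal P^{j,\theta}\|\mathcal Q^j)$, and let $|y|$ be the number of labels equal to $1$. Given $y$, the rows with label $1$ have law $\mathcal P^{|y|,\theta}$. The chain rule and convexity give
$$0\le I(y;z)-\mathbb E\Delta(|y|)\le O(\delta^2k),\qquad0\le\Delta(j+1)-\Delta(j)\le K(\theta^2).$$
Since $\mathbb E\big||y|-B\big|=O(\sqrt d)$, we get $I(y;z)=\Delta(B)+O(\delta d)+o(d)$. Let $d\to\infty$ and then $\delta\to0$. ∎

### A.3 A matching unary query, and the noisy model

Let $t=d^{-1/2}$ and $\phi(z)=\frac12+\frac12\cos(t(\|z\|^2-d))$. Taylor expansion gives $(\mathbb Ee^{it(g^2-1)})^{d-1}\to e^{-1}$ and
$$\mathbb Ee^{it(\omega^2-1)}-\mathbb Ee^{it(g^2-1)}=-\tfrac{t^2}2(\rho^{-1}-3)+O(t^3\rho^{-2}).$$
If $\rho\sqrt d\to\infty$ and $|\rho-1/3|=\Omega(1)$, the planted and null means of $\phi$ differ by $\Omega(1/(\rho d))$. So one query to $\mathrm{VSTAT}_1(O(\rho^2d^2))$ suffices.

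The noisy model of [DH23] replaces $\omega$ by $\omega+\sigma g$, with $\sigma<d^{-100}$. The map $z\mapsto\sqrt{1-\sigma^2}\,z+N(0,\sigma^2\mathrm{Id})$ preserves $\mathcal Q$. It sends $\mathcal P_u$ to within total variation distance $\sigma$ of the noisy law. Hence (3.1), and with it the barrier, carries over.

## B Probability Theory Facts

**Fact B.1 (Hypercontractivity [OD14, Chapter 11]).** Let $g,g'$ be $\lambda$-correlated standard Gaussian vectors, with $0\le\lambda<1$. If $C,C'$ each have Gaussian measure $\mu$, then $\mathbb P(g\in C,g'\in C')\le\mu^{2/(1+\lambda)}$.

**Fact B.2 ([CW01]).** A nonzero polynomial $f$ of degree at most $k$ in standard Gaussians satisfies $\mathbb P(|f|\le\delta\|f\|_2)\le O(k\delta^{1/k})$.

**Fact B.3 ([Mar86, Tal96]).** A law with KL divergence $\Delta$ from a product measure on $B$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{B\Delta/2}$. A law with KL divergence $\Delta$ from a standard Gaussian can be coupled to it with expected squared distance at most $2\Delta$.

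**Fact B.4 ([BKM+19, Theorem 1], for a Gaussian prior and binary labels).** Let $\chi:\mathbb R\to[0,1]$ be continuous. Let $u\sim N(0,\mathrm{Id}_d/d)$, and let $z_1,\dots,z_k$ be independent standard Gaussian vectors, with $k/d\to\lambda>0$. Draw conditionally independent labels $y_i\sim\mathrm{Ber}(\chi(\langle z_i,u\rangle))$. Writing $\mathsf H$ for Shannon entropy,
$$-\frac1d\mathsf H(y\mid z)\to\sup_{0\le q<1}\Big\{\frac{q+\log(1-q)}2-\lambda\,\mathsf H(y_0\mid g)\Big\},$$
where $y_0\sim\mathrm{Ber}(\chi(\sqrt q\,g+\sqrt{1-q}\,g'))$ for independent standard Gaussians $g,g'$.

Here we have evaluated the inner infimum of their formula, which is $\inf_{s\ge0}\frac12(s-\log(1+s)-sq)=\frac12(q+\log(1-q))$.

## C Deferred proofs

### C.1 Proof of Lemma 2.1

Let $T_\theta$ be the Gaussian noise operator. Then $T_\theta L_{S,y}(Z)=\mathbb E_vM_\theta(Zv,y)$. By Bayes' rule, with an independent standard Gaussian $g\in\mathbb R^B$,
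$$\mathbb E_{\mathcal Q}[L_{S,x}\,(T_\theta L_{S,y})\,\psi]=\mathbb E_{u,v}\Big[M_{\theta c}(x,y)\,\mathbb E\big[\psi\mid Zu=x,\ \theta Zv+\sqrt{1-\theta^2}\,g=y\big]\Big].$$
As $\theta\to1$, we have $T_\theta L_{S,y}\to L_{S,y}$ in $L^1$, and so almost everywhere along a subsequence. Apply Fatou's lemma on the left.

On the right, the conditional Gaussian laws converge weakly whenever $|c|<1$. It remains to find a dominating function. If $y\ne\pm x$, then $|w|<N$, so $M_t(x,y)$ is bounded over $t\in(-1,1)$. If $B\le d-2$, then $M_{\theta c}\le(1-c^2)^{-B/2}e^{|w|}$, which is integrable by the density bound of Lemma 2.2. ∎

### C.2 Proof of Lemma 2.2

The inner product of a fixed unit vector with a uniform one has density at most $\sqrt d\,(1-c^2)^{(d-3)/2}$. Conditioning on $v\in S$ multiplies this by at most $e^{\sqrt d}$.

For the tail, let $R,R'$ be independent $\chi_d$ variables. Apply Fact B.1 to the cone over $S$. With the kernel (2.2) taken in dimension $d$, it gives
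$$\mathbb E\,M_\lambda(Ru,R'v)\le e^{2\lambda\sqrt d}.$$
Fix $s\in[0,1]$ and take $\lambda=s(1-1/d)$. Since $(\mathbb ER)^2\ge d-1$, the exponent of the kernel has nonnegative mean over $R,R'$ whenever $c\ge s$. For such $c$, Jensen's inequality gives
$$\mathbb E_{R,R'}M_\lambda(Ru,R'v)\ge(1-\lambda^2)^{-d/2}\ge e^{ds^2/2-1}.$$
So $\mathbb P(c\ge s)\le e^{1+2s\sqrt d-ds^2/2}$. The cones over $S$ and $-S$ give the same bound for $-c$. ∎

### C.3 Proof of Lemma 2.3

Mehler's formula gives $F(c)=\sum_j(\mathbb E\,\mathrm{He}_j(\omega))^2c^j/j!$. The odd terms and the term $j=2$ vanish. Therefore
$$0\le F(c)-1\le(c/t)^4(F(t)-1)\qquad(|c|\le t<1).$$
For $0<t\le1/2$, (2.2) gives
$$F(t)\le(1+t^2)\big(1+\rho^2(\cosh(t/\rho)-1)\big)\le1+2t^2e^{t/\rho}.$$
Take $t=\max\{|c|,\rho/2\}$ and use $8\sqrt e<14$. ∎

### C.4 Proof of Lemma 5.1

Write $I=I(\omega;\omega')$, and note that $\beta(r)=r^2/(2+2\sqrt{1-r^2})$.

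Suppose $\mathbb Ee^{t\omega}\le e^{st^2/2}$ for all $t$. The Donsker–Varadhan inequality, applied conditionally on $\omega'$ to the function $t\omega\omega'$, gives $I\ge tr-st^2/2$. Hence $I\ge r^2/(2s)$. The supposition holds whenever $\mathbb E\omega^{2j}=\rho^{1-j}\le s^j(2j-1)!!$ for all $j\ge1$.

*Case 1: $\rho\ge1/3$.* We can take $s=1$, which settles $r<1$. If $r=1$, then $I=H(\rho)>1/2$.

*Case 2: $\rho<1/3$ and $r<4/5$.* Since $H(2/15)<0.49$, we have $1/\rho<7.5$. We can take $s=1.6$, because $7.5\le3\cdot1.6^2$ and $7.5\le5\cdot1.6$. Thus $I\ge r^2/3.2>\beta(r)$.

*Case 3: $\rho<1/3$ and $r\ge4/5$.* Put $t=2(1-r)\le0.4$. Then $\mathbb P(\omega\ne\omega')\le\rho\,\mathbb E(\omega-\omega')^2=t\rho$. Fano's inequality for three symbols gives $I\ge H(\rho)-H(t\rho)$.

From $a(1-a)\le(1-a)\log\frac1{1-a}\le a$ we get
$$H(t\rho)\le t\big(H(\rho)+\rho^2+\rho\log(1/t)\big).$$
By concavity, $H(\rho)/\rho\ge3H(1/3)>2.6$. Therefore
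$$\frac{H(t\rho)}{H(\rho)}\le t\big(1.13+0.385\log(1/t)\big)\le0.94\sqrt t\le\sqrt{0.9\,t}\le\sqrt{1-r^2}.$$
The second inequality holds because $\sqrt t\,(1.13+0.385\log(1/t))$ increases on $(0,1]$ and is below $0.94$ at $t=0.4$. We conclude that $I\ge2H(\rho)\beta(r)>\beta(r)$. ∎

### C.5 Proof of Lemma 6.2

View $L$ as a function of $A=[x,V]$, through $G=AA^\top$. Since $\alpha<1$, there is a constant $\kappa\in(0,1)$ such that all singular values of $A$ lie in $[\kappa\sqrt d,\sqrt d/\kappa]$, except with probability $e^{-\Omega(d)}$. Let $\mathcal A$ be the set of such matrices with $L(A)\ge e^{ad}$. If the lemma fails, then $\mathbb P(\mathcal A)\ge e^{-o(d)}$ along a subsequence.

*The likelihood is stable near $\mathcal A$.* For $A\in\mathcal A$, formula (2.1) gives
$$L_y(A)\le\kappa^{-d}e^{d/(2\rho)}(1-y^\top G^{-1}y)_+^{(d-B-2)/2}.$$
So for a small constant $\zeta>0$, the vectors $y$ with $1-y^\top G^{-1}y\le\zeta$ contribute at most $1$ to $L(A)$.

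Let $A'$ be any matrix with $\|A'-A\|_{\rm op}\le\xi\sqrt d$, where $\xi$ is small. Its Gram matrix lies between $(1-\xi/\kappa)^2G$ and $(1+\xi/\kappa)^2G$. By (2.1), each remaining $y$ satisfies $L_y(A')\ge e^{-C\xi d}L_y(A)$, where $C$ depends only on $\kappa$ and $\zeta$. We can therefore fix $\xi>0$ so that $L(A')\ge e^{ad/2}$.

*Almost every instance is near $\mathcal A$.* The law of $(x,V)$ conditioned on $\mathcal A$ has KL divergence $o(d)$ from the original law. Apply Fact B.3 first to $x$, and then to $V$ given $x$. This couples the two laws with expected squared Frobenius distance $o(d)$. So with probability $1-o(1)$, the matrix $A$ is within $\xi\sqrt d/2$ of $\mathcal A$.

For a constant $\theta<1$ close enough to $1$, it follows that $\theta A+\sqrt{1-\theta^2}\,W$ is within operator distance $\xi\sqrt d$ of $\mathcal A$ with probability $1-o(1)$.

*Contradiction.* The event $\{L\ge e^{ad/2}\}$ thus has probability $1-o(1)$ under $\mathcal P^{B,\theta}$, and at most $e^{-ad/2}$ under $\mathcal Q^B$. So $\mathrm{KL}(\mathcal P^{B,\theta}\|\mathcal Q^B)\ge(a/2-o(1))d$. But $K$ is nondecreasing by data processing and $\alpha<\alpha^*$, so the limit in Lemma 6.1 is zero. ∎
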